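\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\B}{\mathcal{B}}

\title{Is Every Pattern Expected to Break?\\ The Sign and Size of the Selection Bias in Finite Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller and Sanjurjo showed that in a finite i.i.d.\ binary sequence the proportion of successes after a streak of successes is biased downward. We strengthen their theorem in three ways. First, every pattern generates a bias: the outcome that continues its shortest period is under-represented, at every sequence length in which the pattern can be followed twice. This holds for Markov chains as well. Second, for streaks, and for no other pattern, the bias is never upward under any exchangeable law. Third, for i.i.d.\ trials we approximate the bias by an explicit integral. The relative error is bounded uniformly over patterns of all lengths, apart from an explicit extra factor for one family that contains no streaks.
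\end{abstract}

\section{Introduction}

Jill has read that the flips of a fair coin that follow a streak of heads make a biased sample. Suspecting that streaks are to blame, she records the flip that follows each occurrence of HT instead. This pattern is not a streak, and it cannot even overlap with itself. Her precaution fails. If she flips five or more times, the expected proportion of heads in her record is below one-half. Had she chosen TH, it would have been above one-half.

Miller and Sanjurjo (2018, Theorem 1; henceforth MS) discovered this kind of bias. They proved that in $n\geq k+2$ independent trials with success probability $p\in(0,1)$, the proportion of successes after $k$ consecutive successes has expectation less than $p$, given that it is defined. We show that their result is one case of a rule that covers all patterns. Extend the pattern by repeating its shortest period, so that HH continues with H, HT with H, and HTH with T. The bias always goes against the continuing outcome.

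Five flips are enough to see the effect. Jill records something in 22 of the 32 sequences. Twenty of these give her a single flip, which is heads in nine cases. The other two are HTHTH and HTHTT, with proportions $1$ and $1/2$. The average is $21/44$. Table~\ref{tab} gives the values for all patterns of length two.

\begin{table}[h]\centering
\caption{Five flips of a fair coin. Each expectation is taken over the sequences in which at least one flip is recorded.\label{tab}}
\begin{tabular}{cccc}
\toprule
Pattern & Continuing outcome & Sequences with a record & Expected proportion of Hs\\
\midrule
HH & H & 16 & $37/96$\\
HT & H & 22 & $21/44$\\
TH & T & 22 & $23/44$\\
TT & T & 16 & $59/96$\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:bias} we establish the rule, together with the exact sequence length at which the bias begins. For streaks the proof also gives a one-line identity for the bias.\footnote{The proof draws on three existing ideas. The renewal structure of pattern occurrences is classical (Feller 1968; Guibas and Odlyzko 1981). That a pattern must be built up through its prefixes underlies the algorithm of Knuth, Morris, and Pratt (1977). That a monotone stopping rule fixes the sign of the bias of a sample mean goes back to Starr and Woodroofe (1968); see also Shin, Ramdas, and Rinaldo (2019).}
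We then replace independence by exchangeability. Given $n_1$ successes in $n$ trials, we prove that the expected proportion after $k$ successes is at most the sampling-without-replacement value $(n_1-k)/(n-k)$. MS prove equality for $k=1$ (their Lemma 1). For $k>1$ they support the comparison with an informal argument and with computations (their Web Appendix D).

Finally, we determine the size of the bias. A closed form is known for streaks of length one (MS; Rinott and Bar-Hillel 2015; Janisch 2024), and MS give an algorithm for longer streaks. The best analytical result that we know for $k>1$ is due to Ritzwoller and Romano (2022, Online Appendix D), who find a downward bias of
\begin{equation}\label{RR}
p(p^{-k}-1)/n+O(n^{-2})\qquad\text{for fixed $k$ and $p$.}
\end{equation}
This expansion needs streaks to be plentiful, whereas the bias is largest when they are scarce. Our approximation has a relative error that vanishes as $n-k\to\infty$, however the streak length $k$ varies with $n$. It contains \eqref{RR} as a special case, and it extends to all patterns. Section~\ref{sec:HH} draws consequences for the study of the hot hand.

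\section{The Pattern Selection Bias}\label{sec:bias}

Let $\bm X=\{X_i\}_{i=1}^n$ be binary, and let $w=w_1\cdots w_k$ be a binary \emph{pattern}, with $1\le k\le n-1$. Its set of \emph{borders} is
\[
\B:=\{j\in\{0,\dots,k-1\}: w_1\cdots w_j=w_{k-j+1}\cdots w_k\},
\]
which always contains $0$. Write $\ell:=\max\B$. Then $d:=k-\ell$ is the shortest period of $w$, and $a:=w_{\ell+1}$ is the \emph{continuing outcome}. The selected trials are $I:=\{t\in\{k+1,\dots,n\}:X_{t-k}\cdots X_{t-1}=w\}$, and $M:=|I|$. When $M>0$, let
\[
\hat P_w:=|\{t\in I: X_t=a\}|/M .
\]
For the streak $w=1^k$ we have $\ell=k-1$, $d=1$ and $a=1$, and $\hat P_w$ is the statistic $\hat P_k$ of MS.

\begin{theorem}\label{thm:sign}
Let $w$ be any pattern. Let $\bm X$ be generated by a time-homogeneous Markov chain of order at most $\ell+1$ under which every finite string has positive probability. Let $\theta$ be the probability that an occurrence of $w$ is followed by $a$, and put $b:=\theta-E[\hat P_w\mid M>0]$. Then
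\[
b>0\quad\text{if } n\geq k+d+1,\qquad\qquad b=0\quad\text{if } n\leq k+d .
\]
For the streak $w=1^k$, moreover,
\begin{equation}\label{identity}
b=\theta\,E\left[\left.\frac{\mathbf 1\{n\notin I\}}{M+1}\ \right|\ M>0\right].
\end{equation}
\end{theorem}

Independent trials and first-order chains meet the condition on the order for every pattern. For streaks, any order up to $k$ is allowed. The theorem of MS is the inequality $b>0$ for streaks in i.i.d.\ trials.

\medskip\noindent\textbf{Outline of Proof}: Before $w$ can recur, its prefix $w_1\cdots w_{\ell+1}$ must be completed afresh. The outcome $a$ completes this prefix at once, while the other outcome forces a delay. From the moment the prefix is complete, the two cases look the same. Hence each recorded $a$ hastens the next record and tends to increase $M$, so that it receives less weight in the proportion. Appendix~\ref{app:sign} turns this into a formula for $b$ in which every term is nonnegative.

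\subsection{Exchangeable sequences}

The sequence $\bm X$ is \emph{exchangeable} if its law is invariant under permutations of the $n$ trials. It need not extend to an infinite exchangeable sequence, so the trials may be positively or negatively correlated. Let $N_1:=\sum_i X_i$.

\begin{theorem}\label{thm:exch}
Let $w=1^k$ and $n\geq k+2$, and let $\bm X$ be exchangeable with $\prob(N_1\geq k)>0$.
\begin{enumerate}
\item[(i)] For every $n_1\geq k$ with $\prob(N_1=n_1)>0$,
\[
E[\hat P_k\mid M>0,\ N_1=n_1]\ \leq\ \frac{n_1-k}{n-k}.
\]
Equality holds if and only if $k=1$, or $n=k+2$, or $n_1\in\{k,n\}$.
\item[(ii)] We have
\[
E[\hat P_k\mid M>0]\ \leq\ \prob(X_{k+1}=1\mid X_1=\dots=X_k=1).
\]
Equality holds if and only if just one value $n_1\geq k$ has positive probability, and that value gives equality in (i).
\end{enumerate}
By contrast, if $w$ contains both symbols, then for all large $n$ there is an exchangeable law with $E[\hat P_w\mid M>0]>\prob(X_{k+1}=a\mid X_1\cdots X_k=w)$.
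\end{theorem}

\noindent\textbf{Outline of Proof}: The argument of MS changes one outcome while holding the others fixed, which is impossible once $N_1$ is given. In Appendix~\ref{app:exch} we instead write $1/M=\int_0^1u^{M-1}\dd u$, as Janisch (2024) does for $k=1$, and enumerate sequences by their runs. The gap in (i) then becomes the integral of a coefficient in a product of power series with nonnegative coefficients. Part (ii) follows because conditioning on a streak somewhere favors large values of $N_1$ less than conditioning on a streak at a given place does.

\subsection{Quantifying the bias}

Now let the trials be i.i.d.\ with success probability $p$, so that $\theta\in\{p,1-p\}$. Let $f_j$ be the reciprocal of the probability of the string $w_1\cdots w_j$, with $f_0=1$, and define
\[
\mu:=f_k+\sum_{j\in\B\setminus\{0\}}f_j,\qquad
\nu:=\sum_{j\in\B}s_jf_{j+1},\qquad
\alpha:=1-\frac{f_k}{\mu},
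\]
where $s_j=1$ if $w_{j+1}=a$ and $s_j=-1$ otherwise. The number $\mu$ is the familiar expected waiting time for $w$ (Guibas and Odlyzko 1981). Set $\chi:=1$ if the symbol $a$ appears in $w_1\cdots w_\ell$, and $\chi:=(1-\theta)^{-\ell}$ if it does not. Thus $\chi>1$ only when the longest border is a nonempty run of the other symbol. For the streak $1^k$ we have $\chi=1$ and $\nu=\mu=p^{-1}+\dots+p^{-k}$.

\begin{theorem}\label{thm:size}
For each $\beta<1$ there are constants $C,C'$ with the following property. Let the trials be i.i.d.\ with $\max\{p,1-p\}\le\beta$, let $w$ be any pattern of any length, and suppose that $m:=n-k-d\geq1$. Put $\lambda:=m/\mu$ and
\begin{equation}\label{Phi}
\Phi:=\frac{p(1-p)\,\nu}{\mu\,\bigl(1-e^{-(n-k)/\mu}\bigr)}\int_0^1\frac{e^{-\lambda y}-e^{-\lambda}}{(1-\alpha y)^2}\dd y .
\end{equation}
Then $\Phi>0$, and
\begin{equation}\label{error}
\left|\frac b\Phi-1\right|\ \leq\ C\chi\left(\frac1m+\frac{k}{m+\mu}\right)\ \leq\ C'\chi\,\frac{\log(2m)}{m}.
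\end{equation}
\end{theorem}

\noindent\textbf{Outline of Proof}: The formula behind Theorem~\ref{thm:sign} is a convolution of two sequences. In Appendix~\ref{app:size} we express both through the generating function of the number of occurrences of $w$, and show that this function is close to an exponential in the number of trials. The total mass of one sequence is known exactly. This gives the cancellation needed to keep the relative error small when the bias itself is small.\footnote{The form of \eqref{Phi} is suggested by the compound Poisson approximation to pattern counts (see Reinert, Schbath, and Waterman 2000). We do not use that approximation in the proof.}

\medskip
For a fixed pattern and fixed $p$, the integral in \eqref{Phi} is $1/\lambda+O(\lambda^{-2})$, so that
\begin{equation}\label{fixed}
b=p(1-p)\,\nu/n+O(n^{-2}).
\end{equation}
For streaks this is \eqref{RR}. If instead the streak length grows so that $n(1-p)p^k\to\lambda\in(0,\infty)$, then the bias does not vanish:
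\[
b\ \longrightarrow\ \frac{p(1-p)}{1-e^{-\lambda}}\int_0^1\frac{e^{-\lambda y}-e^{-\lambda}}{(1-py)^2}\dd y .
\]
The distinction matters at ordinary sample sizes. For $n=100$, $k=3$ and $p=.25$, MS compute a downward bias of $.09$. Formula \eqref{Phi} also gives $.09$, while the leading term of \eqref{RR} gives $.16$.

\section{Application to the Hot Hand}\label{sec:HH}

\paragraph{The definition of a streak.}
Gilovich, Vallone, and Tversky (1985) examine the shots that follow three or more hits. An analyst might prefer the shots that follow exactly three hits, using the pattern $0111$. Its continuing outcome is a miss. By Theorem~\ref{thm:sign}, the hit rate of an i.i.d.\ shooter on these shots is biased \emph{upward} for every $n\geq9$. By \eqref{fixed}, for a 50 percent shooter the upward bias is asymptotic to $.5/n$, against a downward bias of $3.5/n$ after $111$. A correction designed for one definition has the wrong sign for the other.

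\paragraph{Shooters who are streaky.}
MS (Appendix B) use simulation to study positive feedback models in which the hit probability depends on the last three shots. These are Markov chains of order three. Provided the hit probabilities lie in $(0,1)$, Theorem~\ref{thm:sign} proves that the hit rate after three hits understates the true conditional probability for all $n\geq5$, whatever the strength of the feedback. Identity \eqref{identity} gives the amount.

\paragraph{Permutation tests.}
A permutation test holds fixed the $n_1$ hits and $n_0$ misses. Consider the statistic $\hat P_k-n_1/n$, one of those studied by Ritzwoller and Romano (2022). By Theorem~\ref{thm:exch}(i), its mean over the rearrangements for which it is defined is at most $-kn_0/(n(n-k))$. The permutation distribution therefore has a negative mean for every record with at least $k$ hits and one miss.

\section{Conclusion}

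Selecting trials by the pattern that precedes them biases the resulting proportion against the continuation of that pattern. In i.i.d.\ trials the size of the bias can be read from the pattern's borders. What distinguishes streaks is that no exchangeable law reverses the direction of their bias. Our results concern a single proportion. The difference of two proportions requires conditioning on both being defined, and we have not treated it.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Feller, W. (1968): \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed., Wiley.

Gilovich, T., R. Vallone, and A. Tversky (1985): ``The Hot Hand in Basketball: On the Misperception of Random Sequences,'' \emph{Cognitive Psychology}, 17, 295--314.

Guibas, L. J., and A. M. Odlyzko (1981): ``String Overlaps, Pattern Matching, and Nontransitive Games,'' \emph{Journal of Combinatorial Theory, Series A}, 30, 183--208.

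Janisch, M. (2024): ``Alternative Proof for the Bias of the Hot Hand Statistic of Streak Length One,'' arXiv:2407.10577.

Knuth, D. E., J. H. Morris, and V. R. Pratt (1977): ``Fast Pattern Matching in Strings,'' \emph{SIAM Journal on Computing}, 6, 323--350.

Miller, J. B., and A. Sanjurjo (2018): ``Surprised by the Hot Hand Fallacy? A Truth in the Law of Small Numbers,'' \emph{Econometrica}, 86, 2019--2047. Appendices are cited as in arXiv:1902.01265.

Reinert, G., S. Schbath, and M. S. Waterman (2000): ``Probabilistic and Statistical Properties of Words: An Overview,'' \emph{Journal of Computational Biology}, 7, 1--46.

Rinott, Y., and M. Bar-Hillel (2015): ``Comments on a `Hot Hand' Paper by Miller and Sanjurjo (2015),'' SSRN 2642450.

Ritzwoller, D. M., and J. P. Romano (2022): ``Uncertainty in the Hot Hand Fallacy: Detecting Streaky Alternatives to Random Bernoulli Sequences,'' \emph{Review of Economic Studies}, 89, 976--1007.

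Shin, J., A. Ramdas, and A. Rinaldo (2019): ``Are Sample Means in Multi-Armed Bandits Positively or Negatively Biased?'' \emph{Advances in Neural Information Processing Systems}, 32.

Starr, N., and M. B. Woodroofe (1968): ``Remarks on a Stopping Time,'' \emph{Proceedings of the National Academy of Sciences}, 61, 1215--1218.
\par}

\appendix
\section{Appendix: Section~\ref{sec:bias} Proofs}

We write $\pi:=\prob(M>0)$ and $E[Y;F]:=E[Y\mathbf 1_F]$, and we take $0^0=1$.

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

Let the chain run forever, and let $T_1<T_2<\cdots$ be the trials at which an occurrence of $w$ ends. They are finite almost surely. Put $\xi_i:=\mathbf 1\{X_{T_i+1}=a\}$ and $R_i:=T_{i+1}-T_i$. The order of the chain is at most $k$. By the strong Markov property, the pairs $(\xi_i,R_i)$ are therefore i.i.d.\ and independent of $T_1$, with $E\xi_i=\theta$.

\begin{lemma}\label{lem:return}
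There are independent random variables $U\geq d-1$ and $V\geq1$ such that $R_1$ is distributed as $1+U$ given $\xi_1=1$, and as $1+U+V$ given $\xi_1=0$. Moreover, $\prob(U=d-1)>0$ and $V$ is unbounded. For a streak, $U=0$.
\end{lemma}

\noindent\textbf{Proof:} Shift time so that $T_1=0$. Let $v:=w_1\cdots w_{\ell+1}$, and let $\tau\geq1$ be the first positive time at which an occurrence of $v$ ends. The last $\ell$ outcomes at time $0$ are $w_1\cdots w_\ell$, so $\tau=1$ if and only if $\xi_1=1$.

If $R_1<k$ then $k-R_1\in\B$, so in all cases $R_1\geq d$. The occurrence of $w$ that ends at $R_1$ begins with an occurrence of $v$ that ends at $R_1-d+1\geq1$. Hence $R_1-d+1\geq\tau$, which says that this occurrence of $w$ starts no earlier than $\tau-\ell$. Conversely, any occurrence of $w$ that starts at or after $\tau-\ell$ ends at a positive time. So $R_1$ is the end of the first occurrence of $w$ in $X_{\tau-\ell},X_{\tau-\ell+1},\dots$, a sequence that begins with $v$.

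The order of the chain is at most the length of $v$. The strong Markov property at $\tau$ then shows that $U:=R_1-\tau$ is independent of $\tau$. Take $V$ to have the law of $\tau-1$ given $\tau>1$. We have $U=d-1$ when $v$ is followed directly by the rest of $w$, which is automatic for a streak. Since $v$ ends in $a$, a long run of the other symbol after time $0$ makes $\tau$ as large as we wish. $\blacksquare$

\medskip
Let $Y_r:=\sum_{i\le r}(\xi_i-\theta)$ and $z_r:=E[\xi_1-\theta;\,T_{r+1}<n]$, so that $z_0=0$. The event $\{M=r\}$ is $\{T_r<n\}\setminus\{T_{r+1}<n\}$, and on it $\hat P_w-\theta=Y_r/r$. Since $T_{r+1}=T_1+R_1+\dots+R_r$, symmetry gives $E[Y_r;T_{r+1}<n]=rz_r$. Since $\xi_r$ is independent of $T_r$, we also have $E[Y_r;T_r<n]=(r-1)z_{r-1}$. Therefore
\[
\pi b=\sum_{r\geq1}\Bigl(z_r-\frac{r-1}{r}\,z_{r-1}\Bigr)=\sum_{r\geq1}\frac{z_r}{r+1},
\]
where only finitely many terms are nonzero. For $r\ge1$, the variable $T_{r+1}-R_1$ has the law of $T_r$ and is independent of $(\xi_1,R_1)$. Conditioning on $\xi_1$ and using Lemma~\ref{lem:return}, we obtain
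\begin{equation}\label{master}
\pi b=\theta(1-\theta)\sum_{r\geq1}\frac{\prob(T_r+U\leq n-2<T_r+U+V)}{r+1},
\end{equation}
with $T_r$, $U$ and $V$ independent.

If $n\leq k+d$, every term vanishes, because $T_r+U\geq k+d-1$. If $n\geq k+d+1$, the term $r=1$ is positive, because the event $\{T_1=k,\ U=d-1,\ V\geq n\}$ has positive probability. For a streak, $R_r=1$ whenever $\xi_r=1$, and $U=0$. Thus
\[
(1-\theta)\,\prob(T_r\leq n-2<T_r+V)=\prob(T_r\leq n-2,\ T_{r+1}\geq n)=\prob(M=r,\ n\notin I),
\]
and \eqref{master} becomes \eqref{identity}. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exch}}\label{app:exch}

\paragraph{Part (i).}
Put $n_0:=n-n_1$ and $r:=n_1-k$, so that $r+n_0=n-k$. If $r=0$ both sides equal $0$, and if $n_0=0$ both equal $1$. Assume $r,n_0\geq1$. Let $M^1$ and $M^0$ count the successes and failures among the selected trials. Below, $\sum_{\bm x}$ runs over the sequences with $n_1$ successes and $M>0$, which are equally likely. We have
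\begin{equation}\label{gap}
\sum_{\bm x}\Bigl(\frac r{n-k}-\hat P_k\Bigr)=\frac1{n-k}\int_0^1\sum_{\bm x}(rM^0-n_0M^1)\,u^{M-1}\dd u .
\end{equation}

Each sequence consists of $n_0$ blocks of the form $1^i0$, followed by a final block of the form $1^i$, where $i\geq0$ varies from block to block. A block $1^i0$ contains $(i-k)_+$ selected successes and $\mathbf 1\{i\geq k\}$ selected failures. The final block contains $(i-k)_+$ selected trials, all successes. Let $z$ mark successes and $u\in(0,1)$ mark selected trials. The two kinds of block have generating functions
\[
A:=\sum_{i\geq0}z^iu^{(i-k+1)_+},\qquad L:=\sum_{i\geq0}z^iu^{(i-k)_+}=1+zA .
\]
Distinguishing one selected failure, or one selected success, gives
\[
\sum_{\bm x}M^0u^{M-1}=[z^{r}]\,\frac{n_0A^{n_0-1}L}{1-uz},\qquad
\sum_{\bm x}M^1u^{M-1}=[z^{r-1}]\,\frac{n_0uA^{n_0-1}L+A^{n_0}}{(1-uz)^2},
\]
where $[z^r]$ extracts a coefficient. Let primes denote derivatives in $z$. Since $r[z^r]F=[z^{r-1}]F'$, the integrand in \eqref{gap} equals
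\[
n_0\,[z^{r-1}]\ \frac{(n_0-1)A^{n_0-2}L\,\bigl\{(1-uz)A'-uA\bigr\}+A^{n_0-1}\bigl\{(1-uz)L'-A\bigr\}}{(1-uz)^2}.
\]
Now set $Q:=(1-uz)A=1+(1-u)(z+\dots+z^{k-1})$. The first expression in braces is $Q'$. Because $L'=A+zA'$, the second is $zQ'$. Hence
\begin{equation}\label{positive}
\sum_{\bm x}(rM^0-n_0M^1)\,u^{M-1}=n_0\,[z^{r-1}]\ \frac{Q'\cdot\bigl((n_0-1)A^{n_0-2}L+zA^{n_0-1}\bigr)}{(1-uz)^2}.
\end{equation}
The series $Q'$, $A$, $L$ and $(1-uz)^{-2}$ have nonnegative coefficients, which proves the inequality.

If $k=1$ then $Q'=0$, and equality holds. If $k\geq2$, then $Q'$ has a positive constant term, and all coefficients of $(1-uz)^{-2}$ are positive. The remaining factor in \eqref{positive} has a positive constant term if $n_0\geq2$, and it equals $z$ if $n_0=1$. So \eqref{positive} is positive unless $n_0=r=1$, in which case it is zero. That case is $n=k+2$.

\paragraph{Part (ii).}
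For $k\leq s\leq n$, let $\prob_s$ be the uniform law on sequences with $s$ successes, and let $\phi(s):=(s-k)/(n-k)$. Splitting according to the first selected trial,
\[
\rho(s):=\frac{\prob_s(M>0)}{\prob_s(X_1=\dots=X_k=1)}=\sum_{t=k+1}^n\prob_s(\text{no trial before $t$ is in }I\mid t\in I).
\]
Given $t\in I$, the other $s-k$ successes occupy a uniformly random subset of the other $n-k$ positions. Adding one more success at a random vacant position can only enlarge $I$. So each term is nonincreasing in $s$. The term $t=k+2$ equals $(n-s)/(n-k)$, so $\rho$ is strictly decreasing.

Let $E^*$ denote expectation given $X_1=\dots=X_k=1$. By (i),
\[
E[\hat P_k\mid M>0]\ \leq\ \frac{E^*[\rho(N_1)\phi(N_1)]}{E^*[\rho(N_1)]}\ \leq\ E^*[\phi(N_1)]=E^*[X_{k+1}].
\]
The second inequality holds because a strictly decreasing and a strictly increasing function of $N_1$ have negative covariance, unless $N_1$ is constant under $E^*$. This also gives the condition for equality.

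\paragraph{Other patterns.}
Suppose $w$ contains both symbols. Let $W(t)$ be the probability of $w$ in i.i.d.\ trials that equal $a$ with probability $t$. Since $W(t)\to0$ as $t\to1$, there is a $t\in(1/2,1)$ with $W(t)<W(1/2)$. Mix the i.i.d.\ laws with parameters $1/2$ and $t$ in equal proportions. By the strong law and bounded convergence, $E[\hat P_w\mid M>0]$ tends to $(1/2+t)/2$. The probability of $a$ after $w$ is the average of $1/2$ and $t$ with weights $W(1/2)$ and $W(t)$, which is strictly smaller. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

Throughout, $C$ denotes a constant that depends only on $\beta$ and may change from line to line.

\subsubsection{The number of occurrences}

Fix $u\in[0,1)$. Let $M_j$ be the number of occurrences of $w$ within the first $j$ trials. Given that an occurrence has just ended, let $K_j$ be the number that end in the next $j$ trials. Put $H_j:=E[u^{M_j}]$ and $h_j:=E[u^{K_j}]$ for $j\geq0$, and $h_j:=0$ for $j<0$. We first derive two identities of the kind used by Guibas and Odlyzko (1981).

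Compare $j+k$ trials with the same trials less the last one, and then with the same trials less the first one. For $j\geq0$ this gives
\begin{equation}\label{drop}
\frac{H_{j+k-1}-H_{j+k}}{1-u}=E[u^{M_{j+k-1}};\ w\text{ ends at }j+k]=\frac{h_j}{f_k}.
\end{equation}
For $1\leq i\leq k$, let $c_i$ be the probability that $w$ ends again $i$ trials after a given occurrence. It equals $f_{k-i}/f_k$ if $k-i\in\B$, and $0$ otherwise. Thus $c_i\leq\beta^i$, and
\[
\sigma:=1+c_1+\dots+c_{k-1}=\frac{\mu}{f_k}=\frac1{1-\alpha}\leq C .
\]
Take the telescoping identity
\[
u^{M_j}=u^{M_{j+k-1}}+(1-u)\sum_{i=1}^{k-1}u^{M_{j+k-i-1}}\,\mathbf 1\{w\text{ ends at }j+k-i\},
\]
and average it conditionally on $w$ ending at $j+k$. That event is independent of $M_j$, so \eqref{drop} yields
\begin{equation}\label{average}
H_j=h_j+(1-u)\sum_{i=1}^{k-1}c_i\,h_{j-i}\qquad(j\geq0).
\end{equation}
Define $Z:=u+(1-u)\sigma$, $D_j:=Zh_j$ and $\epsilon:=(1-u)/(f_kZ)$.

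\begin{lemma}\label{lem:exp}
We have $\sum_jD_j=1/\epsilon\geq k$, and $H_j\leq(1-\epsilon)^{j-k+1}$ for $j\geq k-1$. For all $j\geq0$,
\begin{align}
|H_j-e^{-j\epsilon}|&\leq Ck\epsilon\,e^{-j\epsilon/2},\label{Hest}\\
|D_j-e^{-j\epsilon}|&\leq Ck\epsilon\,e^{-j\epsilon/2}+C\beta^j\,\mathbf 1\{j<k\}.\label{Dest}
\end{align}
\end{lemma}

\noindent\textbf{Proof:} We have $H_j=1$ for $j<k$ and $H_j\to0$. By \eqref{drop}, $H_{j-1}-H_j=\epsilon D_{j-k}$ for $j\geq k$. Hence $\sum_jD_j=1/\epsilon$. By \eqref{average}, $H_j$ is a convex combination of $D_{j-k+1},\dots,D_j$, with weights that do not depend on $j$. So $\sum_jH_j=1/\epsilon$ as well, and therefore $k\epsilon\leq1$. As $D_j$ is nonincreasing on $j\geq0$,
\begin{equation}\label{sandwich}
D_j\leq H_j\leq D_{j-k+1}\qquad(j\geq k-1).
\end{equation}
For $j\geq k$ put $\eta_j:=D_{j-k}-H_{j-1}$, which is nonnegative by \eqref{sandwich}. Then $H_j=(1-\epsilon)H_{j-1}-\epsilon\eta_j$, so
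\begin{equation}\label{solved}
H_j=(1-\epsilon)^{j-k+1}-\epsilon\sum_{i=k}^j(1-\epsilon)^{j-i}\eta_i\qquad(j\geq k-1).
\end{equation}
This proves the upper bound on $H_j$.

The two sums computed above show that $\sum_{i\geq k}\eta_i=k-1$. For an integer $J\geq2k-1$, \eqref{sandwich} gives
\[
\sum_{i\geq J}\eta_i\leq\sum_{i\geq J}(H_{i-k}-H_{i-1})\leq(k-1)H_{J-k}.
\]
Since $k\epsilon\leq1$, these two facts imply $\sum_{i\geq J}\eta_i\leq Cke^{-J\epsilon}$ for every $J\geq0$. Splitting the sum in \eqref{solved} at $i=j/2$ now bounds it by $Cke^{-j\epsilon/2}$. Next, $|(1-\epsilon)^i-e^{-i\epsilon}|\leq i\epsilon^2e^{-(i-1)\epsilon}\le C\epsilon e^{-i\epsilon/2}$. Also, shifting $j$ by at most $k$ changes $e^{-j\epsilon}$ by at most $Ck\epsilon e^{-j\epsilon}$. This proves \eqref{Hest} for $j\geq k$, and for $j<k$ it follows from $H_j=1$.

For $j\geq k$, \eqref{sandwich} gives $H_{j+k-1}\leq D_j\leq H_j$, and \eqref{Dest} follows. For $j<k$, we have $0\leq D_j-D_k\leq\sigma\,\prob(K_k\neq K_j)\leq\sigma\sum_{i=j+1}^kc_i\leq C\beta^j$, and \eqref{Dest} follows from the case $j=k$. $\blacksquare$

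\subsubsection{The bias as a convolution}

The second equality in \eqref{drop} reads $\sum_r\prob(T_r=k+j)u^{r-1}=h_j/f_k$. Multiplying by $u$ and integrating,
\[
\sum_{r\ge1}\frac{\prob(T_r=k+j)}{r+1}=\frac{\gamma_j}{\mu},\qquad\text{where }\gamma_j:=\sigma\int_0^1u\,h_j\dd u .
\]
Lemma~\ref{lem:nu} below shows that $\nu>0$. We may thus define $g_i:=(\mu/\nu)\,\prob(U\leq i+d-1<U+V)$, which vanishes for $i<0$. Then \eqref{master} becomes
\begin{equation}\label{conv}
b=\frac{p(1-p)\,\nu}{\mu\,\pi}\,\Sigma,\qquad\text{where }\Sigma:=\frac1\mu\sum_{i=0}^{m-1}g_i\,\gamma_{m-1-i}.
\end{equation}

\begin{lemma}\label{lem:nu}
$f_{\ell+1}\leq C\chi\nu$.
\end{lemma}

\noindent\textbf{Proof:} Let $\B^-:=\{j\in\B:s_j=-1\}\subseteq\{0,\dots,\ell-1\}$. For $j\in\B^-$ we have $\theta f_{j+1}=f_{j+1}-f_j$, while $\theta f_{\ell+1}=f_\ell=1+\sum_{j<\ell}(f_{j+1}-f_j)$. Discarding all positive terms of $\nu$ except $f_{\ell+1}$,
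\[
\theta\nu\ \geq\ 1+\sum_{0\le j<\ell,\ j\notin\B^-}(f_{j+1}-f_j).
\]
If $a$ does not appear in $w_1\cdots w_\ell$, then $f_{\ell+1}=\chi/\theta\leq\chi\nu$. Suppose it does appear. If $\ell-1\in\B$, then $w_1\cdots w_{\ell-1}=w_2\cdots w_\ell$, so $w_1,\dots,w_\ell$ all equal $a$. Hence $\ell-1\notin\B^-$ in any case, and $\theta\nu\geq f_\ell-f_{\ell-1}\geq(1-\beta)\theta f_{\ell+1}$. $\blacksquare$

\medskip
Write $\delta:=k/\mu$, and let $D^0_j$ be $D_j$ at $u=0$, where $Z=\sigma$ and $\epsilon=1/\mu$. By Lemma~\ref{lem:exp}, $1/\mu\le\delta\leq1$. For $s\ge0$ put $\iota(s):=\beta^{\mu s/2}\mathbf 1\{s\leq2\}$, so that $\int_0^\infty\iota\leq C/\mu$.

\paragraph{The first factor.}
Let an occurrence end at time $0$, and let $\xi_1$ and $R_1$ refer to it. Splitting according to the last occurrence that ends by time $t$,
\[
\prob(R_1\leq t\mid\xi_1)=\sum_{l=1}^t\prob(w\text{ ends at }l\mid\xi_1)\,\frac{D^0_{t-l}}{\sigma}.
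\]
The difference $\prob(w\text{ ends at }l\mid\xi_1=1)-\prob(w\text{ ends at }l\mid\xi_1=0)$ equals $s_jf_{j+1}/f_k$ if $l=k-j$ with $j\in\B$, and it is zero otherwise. Taking $t=i+d$ and using Lemma~\ref{lem:return},
\[
g_i=\sum_{l=0}^{\ell}\kappa_l\,D^0_{i-l},
\]
where $\kappa_{\ell-j}:=s_jf_{j+1}/\nu$ for $j\in\B$, and the other $\kappa_l$ are zero. We have $\sum_l\kappa_l=1$, and hence $\sum_ig_i=\mu$. By Lemma~\ref{lem:nu}, $|\kappa_l|\leq\beta^lf_{\ell+1}/\nu\leq C\chi\beta^l$.

Now write $g_i-e^{-i/\mu}=\sum_l\kappa_l(D^0_{i-l}-e^{-i/\mu})$. The terms with $l>i$ are present only if $i<k$, and they total at most $C\chi\beta^i$ in absolute value. Applying \eqref{Dest} to the others,
\[
|g_i-e^{-i/\mu}|\leq C\chi\bigl((i+1)\beta^i\,\mathbf 1\{i<2k\}+\delta e^{-i/(2\mu)}\bigr).
\]
So the step function $G(s):=g_{\lfloor\mu s\rfloor}$ satisfies
\begin{equation}\label{G}
G(s)=e^{-s}+\Delta_1(s),\qquad|\Delta_1(s)|\leq C\chi\bigl(\iota(s)+\delta e^{-s/2}\bigr),\qquad\int_0^\infty\Delta_1=0 .
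\end{equation}
In particular, $G(s)\leq C\chi e^{-s/2}$.

\paragraph{The second factor.}
Substitute $y:=(1-u)\sigma/Z$ in the definition of $\gamma_j$. Then $u=(1-y)/(1-\alpha y)$, $u/Z=1-y$, $\sigma|\mathrm du/\mathrm dy|=(1-\alpha y)^{-2}$ and $\epsilon=y/\mu$. Thus
\[
\gamma_j=\int_0^1\omega(y)\,D_j\dd y,\qquad\text{where }\omega(y):=\frac{1-y}{(1-\alpha y)^2}\leq C .
\]
Let $\psi(s):=\int_0^1\omega(y)e^{-sy}\dd y$. Since $\int_0^1ye^{-sy/2}\dd y\leq C(1+s)^{-2}$, we have $\psi\leq C$ and $|\psi'(s)|\leq C(1+s)^{-2}$. Together with \eqref{Dest}, these bounds give
\begin{equation}\label{gam}
\gamma_{\lfloor\mu s\rfloor}=\psi(s)+\Delta_2(s),\qquad|\Delta_2(s)|\leq C\bigl(\iota(s)+\delta(1+s)^{-2}\bigr).
\end{equation}

\subsubsection{The relative error}

Let $\mathcal E:=1/m+k/(m+\mu)$, $\lambda':=(n-k)/\mu\ge\lambda$, $\pi_0:=1-e^{-\lambda'}$, and
\[
\Sigma_0:=\int_0^\lambda e^{-s}\psi(\lambda-s)\dd s=\int_0^1\frac{e^{-\lambda y}-e^{-\lambda}}{(1-\alpha y)^2}\dd y\ \geq\ \frac{1-(1+\lambda)e^{-\lambda}}{\lambda}\ \geq\ \frac14\min\{\lambda,1/\lambda\}.
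\]
Then $\Phi>0$, and \eqref{conv} gives $b/\Phi=(\Sigma/\Sigma_0)(\pi_0/\pi)$. We treat the two ratios in turn.

Since $\Sigma=\int_0^\lambda G(s)\gamma_{\lfloor\mu(\lambda-s)\rfloor}\dd s$,
\begin{equation}\label{two}
\Sigma-\Sigma_0=\int_0^\lambda G(s)\Delta_2(\lambda-s)\dd s+\int_0^\lambda\Delta_1(s)\psi(\lambda-s)\dd s .
\end{equation}
If $\lambda\leq1$, then \eqref{G} and \eqref{gam} bound both integrals in absolute value by $C\chi(1/\mu+\delta\lambda)$. So $|\Sigma/\Sigma_0-1|\leq C\chi(1/m+k/\mu)\le C\chi\mathcal E$.

Suppose $\lambda>1$. For $0\le s\le\lambda$ we have $(1+\lambda-s)^{-1}\leq(1+s)/\lambda$. The first integral in \eqref{two} is therefore bounded by $C\chi(e^{-\lambda/2}/\mu+\delta/\lambda^2)\le C\chi\delta/\lambda^2$. Because $\int_0^\infty\Delta_1=0$, the second equals
\[
\int_0^\lambda\Delta_1(s)\bigl(\psi(\lambda-s)-\psi(\lambda)\bigr)\dd s-\psi(\lambda)\int_\lambda^\infty\Delta_1(s)\dd s .
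\]
By the bounds on $\psi$ and $\psi'$, its absolute value is at most $C\lambda^{-2}\int_0^\infty(1+s)^3|\Delta_1(s)|\dd s\leq C\chi\delta/\lambda^2$. So $|\Sigma/\Sigma_0-1|\leq C\chi k/m\leq C\chi\mathcal E$ in this case too.

For the other ratio, take $u=0$, so that $\pi=1-H_{n-1}=\mu^{-1}\sum_{j=0}^{n-k-1}D^0_j$. The upper bound on $H_{n-1}$ in Lemma~\ref{lem:exp} shows that $\pi\geq\pi_0$. If $\lambda'\leq1$, then \eqref{Dest} gives $\pi-\pi_0\leq C(1/\mu+\delta\lambda')$, and $\pi_0\geq\lambda'/2$. If $\lambda'>1$, then \eqref{Hest} gives $\pi-\pi_0\leq C\delta e^{-\lambda'/2}\le C\delta/(1+\lambda)$, and $\pi_0\geq1/2$. In both cases $0\leq1-\pi_0/\pi\leq C\mathcal E$. Consequently
\[
\left|\frac b\Phi-1\right|\leq\left|\frac\Sigma{\Sigma_0}-1\right|+1-\frac{\pi_0}\pi\leq C\chi\mathcal E .
\]
Finally, $\mu\geq f_k\geq\beta^{-k}$ gives $k\leq C\log\mu$, and $(\log\mu)/(m+\mu)\leq C\log(2m)/m$ for all $\mu\geq1$. This proves the second inequality in \eqref{error}. $\blacksquare$

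\end{document}
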